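# How Much Bias Can Rational Sampling Explain? Sharp Bounds on the Preference for Accessible Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Mens and Denrell (2011) showed that most rational learners come to favor an action they always observe over an equally promising action they observe only by choosing it. This article determines how large that majority can be. Suppose the two actions are identical ex ante, learning is gradual and has diminishing returns, and the discount factor stays away from 1. In the limit of weakly informative observations, the long-run share of optimal learners who favor the accessible action lies between 62.8% and 65.1%. We compute the exact endpoints and show that both are attained. The result covers normal and beta–Bernoulli learning. In the normal case, the share among learners who act on raw sample means tends to 100%. Without gradual learning, we find the exact ceiling for every continuous prior with a finite mean and any number of actions. With two actions, it is 3/4 for a uniform prior and at most 1 − 1/(2e) for a log-concave prior. We also characterize the monotone patterns of two-action judgments that optimal learners can approximate when the observation process is unrestricted.

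*Keywords:* learning, sampling, judgment biases, rational analysis, bandit problems

---

People avoid alternatives that have disappointed them, so unfavorable errors tend to go uncorrected (Denrell, 2005). Sampling explanations of this kind usually assume a naive learner who takes her sample at face value (Fiedler & Juslin, 2006). Le Mens and Denrell (2011) showed that this assumption can be dropped. If one action is observed in every period and another only when it is chosen, more than half of all payoff-maximizing Bayesians end up favoring the first.

That finding creates a difficulty. Naive and rational learners err in the same direction, so the direction of a bias cannot tell them apart. Suppose that 80% of people prefer a familiar supplier to an unfamiliar one, although the two are equally likely to be better. Can rational sampling account for this figure? To answer, one needs to know how large a rational bias can be.

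Earlier results mostly concern existence and direction. Optimal learning can remain incomplete (Brezzi & Lai, 2000; Rothschild, 1974). Adaptive sampling can leave most Bayesians with an estimate below the prior mean (Denrell, 2024). Closest in aim, Benoît and Dubra (2011) ask which distributions of self-rankings are consistent with Bayes's rule. Their signals, however, are not produced by the learner's choices among competing actions.

The size of the bias might be expected to depend on the payoff distribution, the speed of learning, and an optimal policy that has no known formula. Our main result is that, when learning is gradual and has diminishing returns, it depends on them very little. Between 62.8% and 65.1% of rational learners end up favoring the accessible action. We then drop the assumptions on learning and find the largest bias that any Bayesian learner can display.

The first section develops the intuition in a simple setting, and the second states the main theorem. We then examine what can happen outside its conditions and discuss empirical implications. All proofs are in the Appendix.

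## A Simple Setting

A learner repeatedly chooses between actions $S$ and $I$. Their qualities, $u^S$ and $u^I$, are independent standard normal variables. A payoff equals the action's quality plus independent normal noise with standard deviation $\sigma$. The payoff of $I$ is observed in every period, and that of $S$ only when $S$ is selected. The learner maximizes expected discounted payoffs. She *favors* the action with the higher posterior mean.

### The Optimal Policy

Two properties of optimal behavior are enough for our purposes. First, the learner selects $S$ whenever it looks better, because it then offers both a higher expected payoff and more information. Second, when $\sigma$ is large and the discount factor is fixed, she avoids $S$ whenever it looks appreciably worse, because she cannot learn fast enough to recover the cost.

### Implications of the Optimal Policy

The learner starts with two units of uncertainty, one for each action. Measure time by the amount she has resolved. On this clock, the difference between her estimates is approximately a Brownian motion under any policy. Her choices determine only whose uncertainty is being resolved.

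While $I$ leads, she learns only about $I$, and $S$ falls behind in how well it is known. While $S$ leads, she learns about both. She abandons $S$ if the uncertainty about $I$ runs out while $I$ is leading.

The only feature of the task that matters is therefore how fast knowledge of $S$ catches up when both actions are observed. At one extreme, it catches up before anything more is learned about $I$. At the other, the two uncertainties shrink in the same proportion. Both extremes can be solved exactly, and they give nearly the same answer.

### Summary

For large $\sigma$, about 64% of rational learners end up favoring $I$. The argument makes little use of normal payoffs, and the next section states it in general.

## A General Result on the Size of the Rational Bias

### Model

Each action $i$ has a hidden type, and types are independent across actions. Given the type, observations of the action are independent and identically distributed. Each observation contains an integrable payoff with mean $u^i$ and may contain other cues. The qualities $u^i$ have a common continuous distribution $F$ with a finite mean.

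An *accessible* action is observed in every period. A *selective* action is observed only when selected. The learner knows all distributions and maximizes expected payoffs with discount factor $\delta\in(0,1)$.

Let $X^i_n$ be the posterior mean of $u^i$ after $n$ observations of $i$. Let $\hat u^i_t$ be the learner's estimate after $t$ periods, and $\hat u^i_\infty$ its limit. With one accessible action $I$ and one selective action $S$, the quantity of interest is
$$p=P(\hat u^I_\infty>\hat u^S_\infty).$$
Long-run ties have probability zero, because $\hat u^I_\infty=u^I$ is continuously distributed and independent of the sequence $(X^S_n)$.

Consider a sequence of tasks. In each, the two actions have the same distribution of types and observations, and quality has finite variance. Rescale quality to have mean 0 and variance 1. The *learning curve* is $V_n=E(u-X_n)^2$, the uncertainty left after $n$ observations. We impose two conditions.

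**(a) Gradual learning.** Along the sequence, $\sup_n(V_{n-1}-V_n)\to0$, and
$$\sup_n\Big|\sum_{j\le n}(X_j-X_{j-1})^2-(1-V_n)\Big|\to0\quad\text{in probability.}$$

**(b) Diminishing returns.** In each task, $V_n>0$ and $V_{n+1}/V_n$ is nondecreasing in $n$.

Condition (a) says that estimates move by many small steps at a predictable pace. It implies that the standardized prior is asymptotically normal. Condition (b) says that later observations remove no larger a fraction of the remaining uncertainty than earlier ones.

The Appendix verifies both conditions for three families:

1. The normal setting above, as $\sigma\to\infty$.
2. Bernoulli payoffs with a $\mathrm{Beta}(\kappa\mu,\kappa(1-\mu))$ prior, as $\kappa\to\infty$ with $\mu\in(0,1)$ fixed.
3. Large *menus*. Here an action is a list of items with independent normal values, and each observation reveals a randomly drawn item and its value. Every item is rare and accounts for little of the variance of quality.

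### Beliefs Under the Optimal Policy

Let $G=0.91596\ldots$ be Catalan's constant, and let $\beta_1,\beta_2,\ldots$ be independent $\mathrm{Beta}(1/2,1/2)$ variables. Define
$$p_-=2^{-1/4}e^{-G/\pi}=0.6282\ldots,\qquad p_+=1+\sum_{j\ge1}(-1)^jP(\beta_1\cdots\beta_j>1/2).$$
The second constant satisfies $0.645<p_+<0.651$.

**Theorem 1.** *Consider a sequence of tasks satisfying (a) and (b), with any optimal policy in each.*

*(i) For arbitrary discount factors, $\limsup p\le p_+$.*

*(ii) If the discount factors are bounded away from 1, then $\liminf p\ge p_-$.*

*(iii) Both bounds are sharp. For every fixed $\delta$, there is a sequence of menu tasks along which $p\to p_+$, and another along which $p\to p_-$.*

*(iv) For arbitrary discount factors, and any dates $t$ chosen along the sequence with $\limsup V_t<1$,*
$$\limsup P(\hat u^I_t>\hat u^S_t)\le1-1/\pi=0.6816\ldots$$

An optimal learner always ends up favoring $I$ when $I$ is better. Parts (i) and (ii) therefore also give the error rate: when $S$ is better, between 25.6% and 30.2% of learners never find out. Part (iv) gives a ceiling that applies before learning is complete.

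### Robustness of the Bounds

The proof uses optimality only through the two properties described in the simple setting. The bounds thus hold for any Bayesian whose choices have those properties, including one who always selects the action with the higher estimate.

They do depend on Bayesian estimation, as the next result shows.

**Proposition 2.** *In the normal setting, suppose the learner uses sample means as estimates. She selects $S$ first, and thereafter selects the action with the higher estimate. Then $p\to1$ as $\sigma\to\infty$.*

In a very noisy environment, this naive learner shows a bias of 50 percentage points. With Bayesian estimates and the same choice rule, about 13 to 15 points remain.

## Theoretical Implications

### The Largest Bias Consistent With a Given Prior

When evidence can arrive abruptly, rational learners can be more biased than Theorem 1 allows. The prior still sets a limit. Let
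$$L(q)=\frac1q\int_0^qF^{-1}(s)\,ds$$
be the mean quality of the worst fraction $q$ of actions.

**Theorem 3.** *Suppose there are $m\ge1$ accessible actions and $k\ge1$ selective actions. For a Bayesian learner with any observation distributions and any sampling policy, the probability that a selective action ends up with the highest estimate is at least*
$$k\int_0^1F(L(q))^m\,q^{k-1}\,dq.\tag{1}$$
*For every $F$, $m$, $k$, and $\delta$, optimal learners come arbitrarily close to this bound in tasks where all actions have the same distribution of types and observations.*

An unbiased learner would favor a selective action with probability $k/(m+k)$. Formula (1) says how far accessible competitors can reduce that share.

- For a uniform prior, $F(L(q))=q/2$. The bound is $2^{-m}k/(m+k)$, so with two actions $p\le3/4$.
- A log-concave distribution puts at least $1/e$ of its mass below its mean (Lovász & Vempala, 2007). Truncation preserves log-concavity, so $F(L(q))\ge q/e$. The bound is then at least $e^{-m}k/(m+k)$, with equality for $F(x)=e^x$ on $x\le0$. With two actions, $p\le1-1/(2e)\approx0.816$.
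- For $F(x)=|x|^{-\alpha}$ on $x\le-1$, with $\alpha>1$, we have $F(L(q))=q(1-1/\alpha)^\alpha$. As $\alpha\downarrow1$, rational learners can become almost unanimous.

The inequality in Theorem 3 follows from a classical bound on martingale extrema (Blackwell & Dubins, 1963; Dubins & Gilat, 1978). The new part is that payoff maximizers approach it even when the actions differ only in accessibility.

### Which Patterns Can Be Rational?

Return to two actions, and let $Q(a,b)$ be the probability of ending up favoring $I$ when $u^S=a$ and $u^I=b$. Call a pattern *monotone* if it is nondecreasing in $b$.

**Theorem 4.** *Fix $F$ and $\delta$, and allow the two actions to have different observation distributions. A monotone pattern $Q$ is a limit in $L^1(F\times F)$ of patterns generated by optimal learners if and only if*

*(i) $Q(a,b)=1$ for almost all $a<b$, and*

*(ii) $\int(a-b)\,Q(a,b)\,dF(a)\le0$ for almost all $b$.*

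The first condition says that no lasting error favors $S$. The second says that, at each quality of $I$, learners who reject $S$ are right on average. It is an obedience condition of the kind studied by Caplin and Martin (2015). The sufficiency proof is related to Rogers's (1993) characterization of the joint law of a martingale's extremum and final value.

## Empirical Implications

The rational account can be tested from long-run rankings alone. Suppose qualities are drawn independently for each participant from a uniform distribution that participants know, as in the example of Le Mens and Denrell (2011). No Bayesian population can then favor the accessible action more than 75% of the time in the long run. This holds for every goal, discount factor, and payoff distribution.

With normal qualities and very noisy payoffs, the predictions are more precise. Rational learning gives about 64%, whereas reliance on sample means gives nearly 100%. Increasing the noise therefore separates two accounts that agree on the direction of the bias.

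These probabilities average over qualities drawn from the prior. They do not apply to a design that gives every participant the same pair of qualities. Also, a violation rejects Bayesian updating with a correct prior, but does not show which of the two assumptions failed.

## Conclusion

Rational sampling produces a preference for accessible alternatives, and the strength of that preference can be bounded sharply. Under gradual learning with diminishing returns and bounded patience, it lies in a band about two percentage points wide. For general observations, its exact ceiling is set by the prior.

Theorem 1 is a limit result. It gives no rate of convergence and does not locate the normal model within the band. The tasks that establish sharpness in Theorems 3 and 4 are artificial, so particular payoff families may have lower ceilings.

## Appendix: Bounds on Belief Asymmetries Under Optimal Experimentation

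Draw each action's observations in advance and reveal them in order. Selections depend only on revealed data, so the estimate of an action observed $n$ times is $X^i_n$ under every policy. By the strong law and martingale convergence, $X^i_n\to u^i$ almost surely and in $L^1$.

### Properties of the Optimal Policy

We do not use the index rule in Lemma 2 of Le Mens and Denrell (2011), because it need not be optimal. In the normal model, give $S$ a prior mean $-c<0$ and a positive Gittins index. Give $I$ prior mean 0, and let its prior variance grow. The rule selects $S$ first, at cost $c$. But after one period the estimate of $I$ is so dispersed that even perfect knowledge of $S$ has vanishing value.

**Lemma 5.** *Let $n_i$ be the number of observations of $i$ after $t$ periods, and let $E_t$ denote expectation given the history. Under an optimal policy, the next selection almost surely has the following properties.*

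*(i) An accessible action is not selected if some selective action has a higher estimate.*

*(ii) The estimate of the selected action falls short of the highest estimate by at most*
$$\sum_{r\ge1}\delta^r\sum_iE_t\,|X^i_{n_i+r}-X^i_{n_i}|.$$

*Proof.* (i) Select the selective action instead. The learner then always has at least the observations she would have had under the original policy. She can reproduce all its later selections, with the same expected payoffs, and her current expected payoff is higher.

(ii) We have $\hat u^i_{t+r}=E_{t+r}X^i_{n_i+r}$. By Jensen's inequality,
$$E_t\max_i\hat u^i_{t+r}\le\max_i\hat u^i_t+\sum_iE_t|X^i_{n_i+r}-X^i_{n_i}|.$$
The left side bounds the expected payoff in period $t+r+1$. Comparing with the policy that selects the current leader forever gives the claim. ∎

### The Clock of Resolved Uncertainty

Index the tasks of Theorem 1 by $N$. Split each period into *steps*, one for each observation, with the observation of $S$ first. Call a period an $S$-period or an $I$-period according to the action selected.

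After $n$ observations of $S$ and $t$ of $I$, put $x=V_t$ and $y=V_n$. Define the clock $v=2-x-y$. Each step occupies a half-open clock interval, on which we set $B_N$ equal to the value of $X^S_n-X^I_t$ at the start of the step.

The clock converges to some $v^*\le2$, with $v^*=2$ exactly when $S$ is selected infinitely often. Set $B_N(v^*)=\hat u^S_\infty-\hat u^I_\infty$, and continue $B_N$ beyond $v^*$ with independent Brownian increments.

**Lemma 6.** *The process $B_N$ converges in law, in the uniform topology on $[0,2]$, to a standard Brownian motion $B$. On $I$-periods, $B_N\le0$. If the discount factors are bounded away from 1, then $B_N\ge-\varepsilon_N$ on all $S$-periods, where $\varepsilon_N\to0$ in probability.*

*Proof.* Let $\omega=\sup_{i,n}|X^i_n-X^i_{n-1}|$. By (a), $\omega\to0$ in probability. For each action, the sum of all squared increments has mean 1 and tends to 1 in probability, and hence in $L^1$. The total of these two sums dominates $\omega^2$, so $E\omega^2\to0$.

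The clock value at the end of a step is known at its start. Thus the number of steps completed by clock time $v$ is a stopping time, possibly infinite. Optional sampling shows that $B_N$ is a martingale. Its jumps are at most $\omega$, and by (a) its quadratic variation at $v$ tends to $v$ in probability. Martingales whose expected largest jump vanishes and whose quadratic variations converge in this way converge to Brownian motion (Ethier & Kurtz, 1986, Theorem 7.1.4).

The claim about $I$-periods is Lemma 5(i). By Lemma 5(ii), we can take
$$\varepsilon_N=\omega+\frac{2\delta}{(1-\delta)^2}\sup_tE_t\,\omega,$$
which tends to 0 in probability by Doob's inequality. ∎

### Three Brownian Probabilities

Let $g$ be the last zero of $B$ before time 2. Define
$$Y(v)=\int_0^v\operatorname{sign}B(w)\,dw,\qquad A(v)=\int_0^v\mathbf 1\{B(w)<0\}\,dw,\qquad T=\int_0^2\frac{\mathbf 1\{B(v)<0\}}{2-v}\,dv.$$
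Let $\mathcal E$ be the event $\{Y(2)=\max_{v\le2}Y(v)\}$.

**Lemma 7.**

*(i) $P(\mathcal E)=1-p_-$. Up to a null set, $\mathcal E=\{B(2)>0,\ Y(2)>\max_{v\le g}Y(v)\}$.*

*(ii) $P(T\ge\log2)=P(T>\log2)=p_+$, and $0.645<p_+<0.651$.*

*(iii) $P(B(2)>0,\ g+A(g)<2)=1/\pi$.*

*Proof of (i).* We apply the Wiener–Hopf factorization at inverse local times, a method used for persistence problems by Isozaki (1996) and Berger, Béthencourt, and Tardif (2023).

By scaling, time 2 can be replaced by an independent exponential time $\mathbf e$ with mean 1. Let $\bar Y$ be the running maximum of $Y$. Write $\mathcal E$ now for $\{Y(\mathbf e)=\bar Y(\mathbf e)\}$.

Let $\tau_\ell$ be the inverse local time of $B$ at zero, and put $Z_\ell=Y(\tau_\ell)$. By excursion theory, $Z$ run while $\tau_\ell<\mathbf e$ is a Lévy process killed at an independent exponential time. Let $\bar Z$ be its supremum, and let $\Delta\ge0$ be $\bar Z$ minus its final value. The Wiener–Hopf factorization (Bertoin, 1996, Theorem VI.5) states that $\bar Z$ and $\Delta$ are independent. It also states that $\bar Z$ is infinitely divisible, with no drift and with Lévy measure
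$$\int_0^\infty\ell^{-1}E[e^{-\tau_\ell};\,Z_\ell\in dz]\,d\ell,\qquad z>0.\tag{2}$$

The unfinished excursion at time $\mathbf e$ adds an amount $\eta$ to $Y$. This amount has a density and is independent of the killed process. Since $Y$ is monotone on each excursion, $\mathcal E=\{\eta>\Delta\}$ almost surely. This proves the second assertion. It also shows that $\mathcal E^c$ is independent of $\bar Z$, and that $\bar Y(\mathbf e)=\bar Z$ on $\mathcal E^c$.

For $0<z<1$, put $\rho(z)=E[e^{z\bar Y(\mathbf e)};\mathcal E]$. Because $d\bar Y=\mathbf 1\{Y=\bar Y\}\,dv$,
$$Ee^{z\bar Y(\mathbf e)}-1=z\,E\int_0^{\mathbf e}e^{z\bar Y(v)}\mathbf 1\{Y(v)=\bar Y(v)\}\,dv=z\rho(z).$$
Splitting the expectation on the left over $\mathcal E$ and $\mathcal E^c$ gives
$$P(\mathcal E^c)\,Ee^{z\bar Z}=1-(1-z)\rho(z).$$

Let $\Theta$ be uniform on $(0,\pi)$. By Lévy's (1939) arcsine laws, both $Y(1)$ and $Z_1/\tau_1$ are distributed as $\cos\Theta$. Hence $\rho(z)\le Ee^{zY(\mathbf e)}=(1-z^2)^{-1/2}$. Letting $z\uparrow1$ yields $P(\mathcal E^c)=1/Ee^{\bar Z}$.

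Finally, $(\tau_\ell,Z_\ell)$ has the law of $\ell^2(\tau_1,Z_1)$. By (2) and Frullani's integral,
$$\begin{aligned}\log Ee^{\bar Z}&=\int_0^\infty\ell^{-1}E\big[e^{-\ell^2(\tau_1-Z_1)}-e^{-\ell^2\tau_1};\,Z_1>0\big]\,d\ell\\&=\frac12E\Big[\log\frac{\tau_1}{\tau_1-Z_1};\,Z_1>0\Big]\\&=-\frac1{2\pi}\int_0^{\pi/2}\log(1-\cos\theta)\,d\theta=\frac{\log2}4+\frac G\pi.\end{aligned}$$
The last step uses $\int_0^{\pi/4}\log\sin\theta\,d\theta=-\frac\pi4\log2-\frac G2$.

*Proof of (ii).* On the time scale $s=\log\frac2{2-v}$, the process $B(v)/\sqrt{2-v}$ is a symmetric time-homogeneous diffusion, and $T$ is the total time it spends below zero.

An excursion of $B$ that starts at $v$ lasts longer than $s$ on the new scale exactly when its length exceeds $(2-v)(1-e^{-s})$. Brownian excursions longer than $h$ have intensity proportional to $h^{-1/2}$. After normalizing local time, the positive and negative excursions of the diffusion therefore arrive independently, and those longer than $s$ arrive at rate $(1-e^{-s})^{-1/2}$ for each sign. In particular, infinite excursions of each sign arrive at rate 1.

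The variable $T$ is the total duration of the negative excursions before the first infinite positive one. Hence, for $\lambda>0$,
$$Ee^{-\lambda T}=\frac1{1+\phi(\lambda)},\qquad\phi(\lambda)=\lambda\int_0^\infty\frac{e^{-\lambda s}\,ds}{\sqrt{1-e^{-s}}}=\frac{\sqrt\pi\,\Gamma(\lambda+1)}{\Gamma(\lambda+1/2)}.$$
Since $1/\phi(\lambda)=E\beta_1^\lambda<1$, this transform equals $\sum_{j\ge1}(-1)^{j-1}E(\beta_1\cdots\beta_j)^\lambda$. By uniqueness of Laplace transforms, $T$ has no finite atom, and
$$P(T\le\log2)=\sum_{j\ge1}(-1)^{j-1}c_j,\qquad c_j=P(\beta_1\cdots\beta_j>1/2).$$

It remains to bound the series. The density of $-\log\beta_1$ is $\pi^{-1}(e^s-1)^{-1/2}$. This equals $\pi^{-1}s^{-1/2}e^{-s/4}$ times a factor between $e^{-s^2/48}$ and 1. By convolution, $c_j$ lies between 0.99 and 1 times
$$\frac{\pi^{-j/2}}{\Gamma(j/2)}\int_0^{\log2}s^{j/2-1}e^{-s/4}\,ds.$$
For $j=2,\ldots,6$, these values are 0.20258, 0.07033, 0.02170, 0.00608, and 0.00157 to five decimals. Also $c_1=1/2$. The $c_j$ decrease, so the partial sums through $j=5$ and $j=6$ bracket $p_+$. They give the stated bounds.

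*Proof of (iii).* The sign of $B(2)$, the arcsine variable $g/2$, and the uniform variable $A(g)/g$ are independent (Lévy, 1939). The probability is therefore
$$\frac12\int_0^1\frac2\pi\arcsin\frac1{\sqrt{1+s}}\,ds=\frac1\pi.\qquad∎$$

### Proof of Theorem 1

By the Skorokhod representation theorem, we may assume that $B_N\to B$ uniformly, almost surely. When the discount factors are bounded away from 1, we may also assume that $\varepsilon_N\to0$ almost surely. The zeros of $B$ have Lebesgue measure zero. In this case Lemma 6 therefore gives the following fact.

**(\*)** Up to sets of vanishing measure, the $I$-periods occupy $\{v<v^*:B(v)<0\}$, and the $S$-periods occupy $\{v<v^*:B(v)>0\}$.

At the end of any period, $n\le t$, so $x\le y$. By (b), an $S$-period reduces $y$ by at least as large a fraction as it reduces $x$. Consequently, an $S$-period does not increase $y/(x+y)$, and its $I$-step is no longer than its $S$-step.

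In each part we identify the favored action for all large $N$ on an event defined by $B$. Fatou's lemma then gives the bound.

**(i)** Suppose $T<\log2$. Then $B(2)>0$ almost surely, so there is $v_1<2$ with $B>0$ on $[v_1,2]$.

If $I$ is favored and $N$ is large, then $B_N(v^*)<0$ forces $v^*<v_1$. Thus $x\to0$ while $y\to2-v^*>0$, and $\log\frac y{x+y}$ rises from $-\log2$ to 0. It can rise only in $I$-periods. In such a period $y$ is constant, so the rise is the integral of $1/(2-v)$ over the period. Hence
$$\log2\le\int_0^{v_1}\frac{\mathbf 1\{B_N(v)\le0\}}{2-v}\,dv.$$
The right side tends to $T<\log2$. So $S$ is favored for all large $N$, and Lemma 7(ii) gives $\limsup p\le p_+$.

**(ii)** If $S$ is favored, Lemma 5(i) shows that it is selected infinitely often, so $v^*=2$. From the end of any period, at clock time $v$, the remaining $S$-steps then have total length $y\ge(2-v)/2$.

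Suppose this happens for infinitely many $N$. The ends of periods become dense in $[0,2]$. By (\*), $B$ is positive on at least half of every interval $[v,2]$. This is the event $\mathcal E$. Lemma 7(i) gives $\limsup(1-p)\le1-p_-$.

**(iii)** *Upper endpoint.* Take a menu of $N$ equally frequent items with equal variances, so that $V_n=(1-1/N)^n$. An $S$-period now leaves $y/(x+y)$ unchanged.

Suppose $T>\log2$, and choose $v_1<2$ such that the integral defining $T$ exceeds $\log2$ on $[0,v_1]$. If $v^*=2$ for large $N$, then (\*) forces $y/(x+y)$ above 1, which is impossible. So $S$ is selected only finitely often, and $I$ is favored by Lemma 5(i). Together with Part (i), this gives $p\to p_+$.

*Lower endpoint.* Take $K$ classes of $N$ items. Each item in class $c$ has frequency $f_c$, where $f_{c+1}=f_c/N$. All items contribute equally to the variance of quality, so
$$V_n=K^{-1}\sum_{c=1}^K(1-f_c)^n.$$

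We first show that $S$ catches up quickly. Suppose $y-x\ge3/K$ at the start of an $S$-period, with counts $n\le t$. Let $c$ be the first class with $(1-f_c)^n\ge1/K$. Such a class exists because $y\ge3/K$.

The earlier classes together contribute at most $1/K$ to $y-x$, and so does class $c$. The later classes contribute at most $tf_{c+1}$. Therefore $c<K$ and $tf_{c+1}\ge1/K$. The $I$-step has length at most $\max_ff(1-f)^t\le1/t\le Kf_{c+1}$. The $S$-step has length at least $f_c/K^2$. Their ratio is thus at most $K^3/N$.

Fix $K$, and suppose $I$ is favored for infinitely many $N$. Let $v_0^N$ be the last end of a period, counting time 0, at which $y-x\le3/K$. If there is no last one, put $v_0^N=v^*$. Pass to a subsequence with $v_0^N\to v_0$ and $v^*\to v_\infty$. Then $B(v_\infty)\le0$.

After $v_0^N$, apart from one period of vanishing length, $y-x$ rises at rate 1 in $I$-periods and falls at average rate $1-o(1)$ in $S$-periods. Its final value is $2-v^*$. By (\*),
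$$2-v_\infty\le3/K-\big(Y(v_\infty)-Y(v_0)\big).$$
Since $Y(2)-Y(v_\infty)\le2-v_\infty$, we obtain $Y(2)-Y(v_0)\le3/K$. If $B(2)>0$, then also $v_0\le v_\infty\le g$.

It follows that $S$ is favored for all large $N$ on the event
$$\{B(2)>0,\ Y(2)>\max_{v\le g}Y(v)+3/K\}.$$
By Lemma 7(i), the probability of this event tends to $1-p_-$ as $K\to\infty$. Letting $K$ grow slowly with $N$, and using Part (ii), gives $p\to p_-$.

**(iv)** Pass to a subsequence with $1-V_t\to a>0$. Let $v$ be the clock at date $t$, so that $v\le2(1-V_t)$. Let $h$ be the total length of the $I$-periods so far.

The $I$-steps fill the $I$-periods and at most half of each $S$-period. Thus $2(1-V_t)\le v+h$. Moreover, $h$ is at most the measure of $\{w\le v:B_N(w)\le0\}$.

If $I$ is favored at date $t$ for infinitely many $N$, there is therefore a point $v\le2a$ with $B(v)\le0$ and $v+A(v)\ge2a$. By scaling we may take $a=1$. No such point exists on the event in Lemma 7(iii), which has probability $1/\pi$. ∎

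### Verification of Conditions (a) and (b)

In the normal and beta models, $V_n=\kappa/(\kappa+n)$, with $\kappa=\sigma^2$ in the normal case. This satisfies (b), and $h_n=V_{n-1}-V_n\le1/\kappa$.

Write $(X_n-X_{n-1})^2=h_n\xi_n$. In the normal model, the $\xi_n$ are independent squares of standard normal variables. In the beta model, they are uniformly bounded. Their conditional means are $\hat p(1-\hat p)/E[\hat p(1-\hat p)]$, where $\hat p$ is the current estimate of the success probability. Since $\operatorname{Var}\hat p\le1/\kappa$, these means tend to 1 in $L^1$, uniformly in $n$. In both models, the martingale part of $\sum h_n\xi_n$ has variance $O(\sum h_n^2)\to0$. Doob's inequality gives (a).

In a menu, item $j$ has frequency $f_j$ and value $\sqrt{w_j}\,\zeta_j/f_j$. The $\zeta_j$ are independent standard normal variables, and $\sum f_j=\sum w_j=1$. Then $V_n=\sum w_j(1-f_j)^n$, which satisfies (b) by the Cauchy–Schwarz inequality.

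The sum of squared increments equals $\sum w_j\zeta_j^2$ over the items seen so far. Its mean is $1-V_n$. Its variance is at most $3\max w_j$, because the events that different items have been seen are negatively correlated. The sum is monotone in $n$, and $h_n\le\max f_j$. Thus (a) holds whenever $\max w_j\to0$ and $\max f_j\to0$.

### Proof of Proposition 2

Write the sample means as $u^i+\sigma\bar e^{\,i}_n$, where $\bar e^{\,i}_n$ is an average of $n$ standard normal variables. Consider the events $\{\bar e^S_n<\inf_{t\ge n}\bar e^I_t\}$.

The maximal inequality for reverse martingales gives $P(\inf_{t\ge n}\bar e^I_t>-2/\sqrt n)\ge3/4$. Also, $P(\bar e^S_n<-2/\sqrt n)$ is a positive constant. The events therefore have probabilities bounded away from zero, and infinitely many occur with positive probability. By the Hewitt–Savage law, that probability is 1.

Fix an $n$ for which the event occurs. For all large $\sigma$, the sample mean of $S$ after $n$ observations is below every sample mean of $I$ from period $n$ onward. So $S$ is selected at most $n$ times. Its final estimate is then at most $u^I$, with equality having probability zero. ∎

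### Slowly Revealed Messages

The remaining proofs need observations that deliver chosen information after long delays. We obtain them by secret sharing (cf. Shamir, 1979).

**Lemma 8.** *Let $M_1,\ldots,M_R$ be finitely valued messages, jointly distributed with $u$, and let $0<\theta_1<\cdots<\theta_R$. There are observation distributions in the model, indexed by $H\to\infty$, with the following properties.*

*(i) The conditional expectation of $|X_{n+1}-X_n|$ tends to 0, uniformly over histories.*

*(ii) Message $r$ is learned at observation $C_r$, and $u$ is learned at observation $C_{R+1}$. Nothing else is learned about $u$. The $C_r$ are independent of $u$ and the messages. In probability, $C_r/H\to\theta_r$ for $r\le R$, and $C_{R+1}/H\to\infty$.*

*Proof.* Encode $M_r$ in a finite cyclic group. Write it as a sum of $s_r$ shares, drawn uniformly subject to that sum, where $s_r\log s_r\sim\theta_rH$. The type consists of $u$ and all the shares. An observation shows, for each $r$, one uniformly chosen share and its index. Its payoff is $H^2u$ with probability $H^{-2}$, and 0 otherwise.

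Incomplete sets of shares and zero payoffs are uninformative. Property (ii) follows from the coupon collector's theorem.

After any history, the next observation is informative with probability at most $H^{-2}+\sum_r1/s_r$, independently of $u$. Only finitely many posteriors can arise before $u$ is revealed, and each has a finite mean. This gives (i). ∎

By Lemma 5(ii), an optimal learner facing such actions always selects one whose estimate is within $o(1)$ of the highest.

### Proof of Theorem 3

*The bound.* For a selective action, put $W=\inf_nX_n$. If the event $\{W<w\}$ has probability $q>0$, optional stopping gives $E[u\mid W<w]\le w$. Every event of probability $q$ has conditional mean quality at least $L(q)$, so $L(q)\le w$. Thus $W$ stochastically dominates $L$ evaluated at a uniform variable.

The variables $W$ are independent across actions. A selective action ends up with the highest estimate whenever some $W$ exceeds all the accessible qualities. Let $U$ be the maximum of $k$ independent uniform variables. The probability is at least $E[F(L(U))^m]$, which is (1).

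*Sharpness.* Apply Lemma 8 to every action, with two groups of messages.

The first group consists of $R$ coin tosses, independent given $u$, with $\theta_r=r$. Heads has probability $1/2+\epsilon$ if $u$ is above its median, and $1/2-\epsilon$ otherwise.

The second group reports whether $u\le F^{-1}(i/J)$, for $i=J-1,J-2,\ldots,1$ in that order. Its values of $\theta$ lie in $(R+1,R+3/2)$.

We take limits in the order $H\to\infty$, $\epsilon\to0$, $R\to\infty$, $J\to\infty$.

First, every selective action falls behind in its number of observations. Compare one selective action with a fixed accessible action. As $\epsilon\to0$, the difference between their numbers of heads becomes a symmetric random walk. With probability tending to 1, the selective action therefore has fewer heads after some toss $r\le R$. Its estimate after $r$ messages is then lower by an amount that does not depend on $H$.

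It is consequently not selected while both actions have delivered exactly $r$ messages. Its count remains at most $(r+o(1))H$ until period $(r+1-o(1))H$. From then on it lags the accessible actions by at least $(1-o(1))H$ observations. Hence the accessible actions deliver all their messages before any selective action delivers a message of the second group.

Let $U'$ be the largest value of $F(u^i)$ among the accessible actions. Once their messages are delivered, the highest accessible estimate never falls below the quantile of order $(\lceil JU'\rceil-1)/J$.

Now suppose a selective action ends up with the highest estimate. By Lemma 5(i), some selective action is selected infinitely often. Let $i=\lceil JF(u)\rceil$ for that action. It must be selected at a stage when the second group has revealed only that $u\le F^{-1}(i/J)$. For $i=J$, take the selection that delivers the first message of that group. Its estimate at that stage tends to $L(i/J)$ as $\epsilon\to0$.

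Let $U$ be the largest value of $F(u^i)$ among the selective actions. By Lemma 5(ii), the limiting probability that a selective action ends up with the highest estimate is at most
$$P\big(F(L(\lceil JU\rceil/J))\ge U'-1/J\big).$$
As $J\to\infty$, this tends to $E[F(L(U))^m]$. ∎

### Proof of Theorem 4

*Necessity.* If $S$ ends up favored, Lemma 5(i) shows that it is selected infinitely often. Both estimates then converge to the true qualities. This gives (i).

For every bounded function $\psi\ge0$,
$$E[(u^S-u^I)\psi(u^I);\,I\text{ favored}]=E[(\hat u^S_\infty-\hat u^I_\infty)\psi(u^I);\,I\text{ favored}]\le0.$$
This gives (ii). Both conditions are preserved under $L^1$ limits of patterns, because patterns are bounded and $F$ has a finite mean.

*Sufficiency.* Choose points $b_1<\cdots<b_J$ at which (i) and (ii) hold, such that each of the $J+1$ resulting intervals has $F$-mass at most $2/J$. Put $b_0=-\infty$ and $b_{J+1}=\infty$, with $Q(\cdot,b_0)=0$ and $Q(\cdot,b_{J+1})=1$.

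Let $\xi,\xi_1,\ldots,\xi_{J+1}$ be independent uniform variables, independent of the qualities. Define the increasing events $A_j=\{\xi\le Q(u^S,b_j)\}$. By (ii), $E[u^S\mid A_j]\le b_j$. By (i), $u^S>b_j$ almost surely outside $A_j$.

For each $j$ with $P(A_j\setminus A_{j-1})>0$, define the *pool*
$$D_j=(A_j\setminus A_{j-1})\cup\big(A_{j-1}\cap\{\xi_j\le\alpha_j\}\big).$$
Its mean quality exceeds $b_{j-1}$ when $\alpha_j=0$, and is at most $b_j$ when $\alpha_j=1$. By continuity, we can choose $\alpha_j$ so that $E[u^S\mid D_j]\in(b_{j-1},b_j]$.

Let the messages list, in decreasing order, the indices of the pools that contain the outcome, followed by end markers. On $D_j$, membership in higher pools depends only on the independent variables $\xi_i$ with $i>j$. So the estimate after index $j$ is announced equals $E[u^S\mid D_j]$. On $A_j\setminus A_{j-1}$, every estimate from the first message onward therefore exceeds $b_{j-1}$, and one of them is at most $b_j$.

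Include the first message in every observation of $S$, and deliver the others through Lemma 8. Let the payoff of $I$ equal $u^I$. The prior means are equal, so the argument of Lemma 5(i) shows that some optimal policy selects $S$ first. Afterwards, it selects $S$ when the estimate of $S$ exceeds $u^I$, and avoids $S$ when the estimate is below $u^I-o(1)$.

Suppose $u^I=b\in(b_j,b_{j+1})$. Up to an event whose probability vanishes as $H\to\infty$, the learner ends up favoring $I$ on $A_j$ and favoring $S$ outside $A_{j+1}$. Her pattern thus lies between $Q(a,b_j)$ and $Q(a,b_{j+1})$, up to a vanishing error. By monotonicity, so does $Q(a,b)$. The differences $Q(a,b_{j+1})-Q(a,b_j)$ sum to 1, so the $L^1$ distance between the two patterns is at most $2/J+o(1)$. Letting $H\to\infty$ and then $J\to\infty$ completes the proof. ∎
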